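\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Blind}{\mathrm{Blind}}

\title{The Learning Power of Every Multigroup Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

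\begin{document}
\maketitle

\begin{abstract}
Is any nontrivial multigroup guarantee cheaper than agnostic learning? Recent work shows that multiaccuracy is not. We answer the question for every criterion that is a Lipschitz function of the joint distribution of prediction, group and binary label, and we determine all implications among such criteria.

To each class of groups we attach a convex subset of the plane, its \emph{blind region}. It records the true and false positive rates that a group can have without enabling weak learning. For classes with a mild closure property, such as halfspaces and parities, the best error that an efficient distribution-free learner can reach on \emph{any} criterion is the value of a simple game played on this region. If one-way functions exist, every symmetric convex region containing the diagonal occurs. Hence one criterion implies another exactly when a geometric inclusion holds.

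Three consequences follow. First, every satisfiable criterion defined by equations of bounded degree is either met by ignoring the features or is equivalent to agnostic learning, even for a fixed feature distribution. Second, criteria defined by inequalities form a strict hierarchy. For example, imitating the labels within a factor of $1.01$ on every group is nontrivial but strictly easier than agnostic learning. Third, every nontrivial criterion implies constant-factor agnostic learning, which in turn gives one predictor that attains the same factor for all bounded losses.
\end{abstract}

\section{Introduction}

Fix a class $\C$ of groups $c:\X\to\{\pm1\}$ and a distribution over points $x\in\X$ with labels $y\in\{\pm1\}$. There are many things one may ask of a predictor $p$. It can classify as well as every $c\in\C$ (agnostic learning). It can generate labels that no $c$ tells apart from real ones (multiaccuracy), or be calibrated on every group (multicalibration) \cite{HKRR}. It can also do these things approximately, or on only part of the population.

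Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala \cite{imitating} recently proved that multiaccuracy, the weakest of the standard notions, is already equivalent to agnostic learning. Agnostic learning is believed to be intractable for most interesting classes, so their theorem raises two questions.
\begin{enumerate}
\item Which multigroup guarantees, if any, cost less than agnostic learning?
\item When $\C$ is not agnostically learnable, which guarantees remain attainable?
\end{enumerate}
We answer both for all criteria at once. This takes four definitions. Throughout, $\X\subseteq\{0,1\}^d$, and $\C$ contains the constants and is closed under negation.

\paragraph{Criteria.}
A \emph{criterion} consists of a nonempty closed set of actions $A\subseteq[-1,1]$ and a real function $F$ of the law of a triple $(a,b,y)\in A\times\{\pm1\}^2$. We require $F$ to be Lipschitz (Section~\ref{sec:prelim}), but it need not be linear or convex. The \emph{violation} of a randomized predictor $p:\X\to A$ is
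\[
\sup_{c\in\C}F\bigl(\law(p(x),c(x),y)\bigr).
\]
A learner has \emph{error} $\eta$ if, with probability at least $2/3$, it outputs a predictor with violation at most $\eta$. Learners are distribution-free unless we say otherwise. Here are some examples, up to scaling.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Criterion & $A$ & $F$\\\hline
agnostic learning & $\{\pm1\}$ & $\Pr[a\ne y]-\Pr[b\ne y]$\\
$\kappa$-approximate learning & $\{\pm1\}$ & $\Pr[a\ne y]-\kappa\Pr[b\ne y]$\\
multiaccuracy & $[-1,1]$ & $|\E[b(y-a)]|$\\
smooth multicalibration & $[-1,1]$ & $\sup|\E[g(a)b(y-a)]|$ over $1$-Lipschitz $g$ with $|g|\le1$\\
multiaccuracy on $1\%$ of inputs & $\{-1,0,1\}$ & $\max\{|\E[a^2]-0.01|,\ |\E[b(a^2y-a)]|\}$\\
imitation within a factor $\Lambda$ & $\{\pm1\}$ & $\max_{s,t}\max\{\tilde\pi_{st}-\Lambda\pi_{st},\ \pi_{st}-\Lambda\tilde\pi_{st}\}$
\end{tabular}
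\end{center}
In the fifth row, the action $0$ means that the predictor abstains. In the last row, $\pi_{st}=\Pr[b=s,y=t]$ and $\tilde\pi_{st}=\Pr[b=s,a=t]$.

\paragraph{The Blind Region.}
Let $P$ and $Q$ be distributions on $\X$, thought of as the positive and negative examples. The \emph{profile} of $c$ is the point $(\E_Pc,\E_Qc)$ in the square $\square=[-1,1]^2$. This is its pair of true and false positive rates, rescaled. A \emph{weak learner} takes samples from $P$ and $Q$ and outputs $h:\X\to\{\pm1\}$. Write $\gap(h)=|\E_Ph-\E_Qh|$. The weak learner \emph{$\gamma$-detects} a set $B\subseteq\square$ if, whenever some $c\in\C$ has its profile in $B$, we have $\gap(h)\ge\gamma$ with probability at least $\gamma$.

Cut $\square$ into closed boxes of side $\eps$. A box is \emph{$S$-visible} if some weak learner of circuit size $S$ $(1/S)$-detects it. The \emph{blind region} $\Blind_\C(S,\eps)$ is the convex hull of the diagonal $\Delta=\{(u,u):|u|\le1\}$ and the boxes that are not $S$-visible. In general, a \emph{region} is a closed convex set $\Delta\subseteq H\subseteq\square$ that is invariant under $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(-u,-v)$. The blind region is one.

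\paragraph{The Game.}
Given $F$ and a region $H$, Nature first announces a finitely supported law $w$ of \emph{scores} $z\in[-1,1]$. The Predictor then chooses a law $\nu(z)$ on $A$ for each score. Finally, Nature chooses a point $\phi(z)=(\phi_+(z),\phi_-(z))\in H$ for each score. Draw $z\sim w$ and then, independently, $a\sim\nu(z)$ and $y\in\{\pm1\}$ with mean $z$. Last, draw $b\in\{\pm1\}$ with mean $\phi_y(z)$. Let $L(w,\nu,\phi)$ be the law of $(a,b,y)$, and set
\[
\val_F(H)=\sup_w\,\inf_\nu\,\sup_\phi\,F\bigl(L(w,\nu,\phi)\bigr).
\]
The game involves no features and no computation. We say that $F$ \emph{tolerates} $H$ if $\val_F(H)\le0$. We call $F$ \emph{satisfiable} if it tolerates $\Delta$, and \emph{trivial} if it tolerates $\square$. Section~\ref{sec:prelim} justifies these names. An unsatisfiable criterion can admit no good predictor at all, and a trivial one can be met while ignoring $x$.

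\paragraph{Lifts.}
The \emph{lift} $\C^{[k]}$ is the class of functions on $[k]\times\X^k$ of the form
\[
(i,x_1,\dots,x_k)\mapsto c_i(x_{j_i}),\qquad c_1,\dots,c_k\in\C,\quad j_1,\dots,j_k\in[k].
\]
Standard classes contain their own lifts after a polynomial increase in size. For halfspaces and affine parities, use $k^2$ slots of $d+1$ coordinates, put $(1,x_j)$ in slot $(i,j)$ for each $j$, and put zeros elsewhere. Decision trees and circuits can simply branch on $i$. For such classes the lift can be ignored in all our distribution-free statements.

\subsection{Main Results}

The first theorem says that the blind region determines the best attainable error for every criterion. It holds at every size bound, polynomial or not, and uses no hardness assumption.

\begin{theorem}[Main]\label{thm:main}
The following hold for every class $\C$, accuracy $\eps$ and size $S\ge d$.
\begin{enumerate}[(a)]
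\item For every $k$, a circuit of size $\poly(S,k,1/\eps)$ learns a single score function that, for every criterion $F$, can be post-processed to have violation at most
\[\val_F(\Blind_\C(S,\eps))+O(\eps)\]
on $\C^{[k]}$. The post-processing is read from a fixed table of size $2^{\tilde O(1/\eps)}$.
\item If $F$ has a learner of size $S$ and error $\eta$ on $\C^{[k]}$, where $k=100\eps^{-4}$, then
\[\val_F(\Blind_\C(S',\eps))\le\eta+O(\eps)\qquad\text{for }S'=\poly(S/\eps).\]
\end{enumerate}
\end{theorem}

For a sequence of classes $\C=(\C_n)$, let $\err_F(\C)$ be the infimum of all $\eta$ such that, for every fixed $k$ and all large $n$, there are learners of size $\poly(n)$ and error $\eta$ on $\C_n^{[k]}$. We say that $F$ \emph{implies} $G$ if every sequence with $\err_F(\C)\le0$ also has $\err_G(\C)\le0$. Deciding implications requires knowing which blind regions exist. All of them do. Here and below, one-way functions are secure against polynomial-size circuits.

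\begin{theorem}[Every Region Occurs]\label{thm:realize}
Assume that one-way functions exist. For every region $H$ there is a sequence $\C$ of classes of polynomial-size circuits such that $\err_F(\C)=\val_F(H)$ for every criterion $F$.
\end{theorem}

\begin{corollary}[Classification]\label{cor:order}
If every region tolerated by $F$ is tolerated by $G$, then $F$ implies $G$. If one-way functions exist, the converse holds too.
\end{corollary}

The criteria equivalent to agnostic learning are therefore those that tolerate $\Delta$ and nothing else. This remains true for a fixed feature distribution $\D_\X$, the setting of \cite{imitating}. There the lift carries the feature distribution $\mathrm{Uniform}[k]\times\D_\X^k$. Let $R_\delta$ be the convex hull of $\Delta$ and $\pm(\delta,-\delta)$. Averaging $(u,v)$ with $(-v,-u)$ shows that every region other than $\Delta$ contains some $R_\delta$ with $\delta>0$.

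\begin{theorem}[Fixed Feature Distribution]\label{thm:fixed}
Let $F$ be satisfiable.
\begin{enumerate}[(a)]
\item For all $\C$ and $\D_\X$, an agnostic learner for $\C$ gives a learner for $F$ on $\C^{[k]}$ with error $\eps$. This takes $\poly(k/\eps)$ calls at accuracy $\poly(\eps)$ and a table as above.
\item Suppose $\sigma=\val_F(R_\delta)>0$. For all $\C$ and $\D_\X$, a learner for $F$ on $\C^{[k]}$ with error $\sigma/2$, where $k=\poly(1/\sigma)$, gives an agnostic learner for $\C$ with excess error $O(\delta)$. If the former uses $m$ examples, the reduction makes $\poly(m/\sigma)$ black-box calls.
\item Suppose $F$ tolerates some $R_\delta$ with $\delta>0$, and one-way functions exist. Then some sequence with $\err_F(\C)\le0$ is not efficiently agnostically learnable under the uniform distribution.
\end{enumerate}
\end{theorem}

Call $F$ \emph{equational of degree $r$} if $F(L)=\sup_g|\E[g(t_1,\dots,t_r)]|$, where $t_1,\dots,t_r$ are independent draws from $L$ and $g$ ranges over some family of bounded functions. Outcome indistinguishability conditions \cite{OI} on $(a,b,y)$ have degree $1$. Independence conditions, such as statistical parity and equalized odds, have degree $2$.

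\begin{corollary}[Zero--One Law]\label{cor:zeroone}
If $F$ is equational of degree $r$, then $\val_F(R_\delta)\ge(\delta/2)^r\val_F(\square)$. So a satisfiable equational criterion is either trivial or equivalent to agnostic learning, with polynomially related accuracies.
\end{corollary}

Thus the equivalence in \cite{imitating} is not special to multiaccuracy. Even multiaccuracy on a $1\%$ fraction of the inputs, chosen by the learner, is equivalent to agnostic learning. A cheaper nontrivial guarantee must use inequalities, and such guarantees exist.

\begin{corollary}[Below Agnostic Learning]\label{cor:below}\leavevmode
\begin{enumerate}[(a)]
\item Suppose $\C$ has an efficient learner with classification error $\kappa\cdot\opt+\eps$, for every $\eps$. Then one can efficiently learn a single score $q$ such that, for every loss $\ell$ with values in $[0,1]$, the best response to $q$ has expected loss at most $\kappa\inf_{c,g}\E[\ell(y,g(c(x)))]+O(\kappa\eps)$. Here $c\in\C$, and $g$ is any map from $\{\pm1\}$ to actions.
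\item Every satisfiable nontrivial criterion implies $\kappa$-approximate learning for some constant $\kappa$.
\item Assume that one-way functions exist. For every $\kappa\ge1$, some sequence of classes has best polynomial-size approximation factor exactly $\kappa$. For every $\Lambda>1$, imitation within a factor $\Lambda$ is nontrivial and does not imply agnostic learning.
\end{enumerate}
\end{corollary}

\subsection{Why the Lift Is Needed}

\paragraph{A Guiding Example.}
Consider multiaccuracy on $1\%$ of the inputs, under the uniform distribution. Suppose every group is constant on a known half of the domain and pseudorandom on the other half. A predictor can meet the criterion by speaking only on the first half, although agnostic learning is hard. So Theorem~\ref{thm:fixed}(b) is false without the lift. The predictor has used what it knows about the \emph{groups} in place of learning anything about the \emph{labels}.

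The lift removes this option. Draw $x_1,\dots,x_k$ independently from $P$ if $y=1$ and from $Q$ if $y=-1$. If $c$ has profile $(u,v)$, the average of the $c(x_j)$ is close to $u$ or $v$ according to the label. A typical group $c(x_j)$ is then just a noisy copy of $y$, and a predictor can correlate with it only by correlating with $y$.

\subsection{Algorithm and Analysis Overview}

\paragraph{Step 1: Boosting to a Region.}
We refine a partition of the domain until the weak learners find nothing in most cells. Every group then has its profile in the blind region on those cells. Convexity lets us merge cells with similar label means, and what remains is the game.

\paragraph{Step 2: Forcing the Learner to Play the Game.}
We fill the blocks of the lift with hard instances for \emph{all} invisible boxes at once, and let the index $i$ reveal the score. An efficient learner finds out nothing more about the label, so it effectively commits to a strategy $\nu$. Every reply $\phi$ is already present as a group. For a fixed feature distribution this construction is unavailable. There we hide the data in one random block and test whether the predictor depends on that block.

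\paragraph{Step 3: Realizing a Region.}
A group that is pseudorandom on a limited share of the domain has limited profiles. However, a distribution-free adversary can put all its mass on that share. We choose the share using the secret key, in such a way that \emph{any} well-spread distribution that distorts its mass reveals the key. This step combines moment matching, hypercontractivity and list decoding.

\subsection{Related Work}

The closest work is \cite{imitating}, which ends a sequence of results on the learning power of particular notions \cite{HKRR,omni,CGKR}; see also \cite{separations}. For multiaccuracy itself, their reduction has two advantages over Theorem~\ref{thm:fixed}(b). It needs no lift, and its number of calls does not depend on the sample size. Criteria that depend only on the law of prediction, group and label go back to \cite{HPS}. Post-processing a multicalibrated predictor to meet further objectives is studied in \cite{omni,HLRY}, and Theorem~\ref{thm:fixed}(a) is a mild extension of that idea.

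Bressan et al.\ \cite{dice,geometry} prove dichotomies between trivial and boostable guarantees on false positives and false negatives. Our notion of triviality parallels the coin attainability of \cite{dice}. Their labels are realizable, and their binary classification has no intermediate cases. In the agnostic setting, Feldman \cite{Feldman} boosts additive error $\beta$ to the factor $1/(1-2\beta)$, which is optimal for black-box boosting \cite{Gavinsky}. Corollary~\ref{cor:below} extends the factor to all bounded losses and shows that it is optimal for arbitrary efficient learners. For a known feature distribution, a cryptographic limit on boosting appears in \cite{CGKR}.

Several of our tools are borrowed. Step 1 is boosting by branching programs \cite{MM,KMV,omni}. Lemma~\ref{lem:minimax} follows the minimax proof of the hardcore lemma \cite{Imp}. The passage from refuting to learning is due to Vadhan \cite{Vadhan} and Kothari and Livni \cite{KL}. Regions correspond to the symmetric trade-off functions used in differential privacy \cite{DRS}.

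Our results concern Boolean groups and binary labels. The Lipschitz condition excludes exactly realizable learning. Theorem~\ref{thm:main} is about non-uniform circuits. For a fixed feature distribution we identify the criteria equivalent to agnostic learning, but we do not order the others.

\section{Preliminaries}\label{sec:prelim}

Distances in $\square$ are in the $\ell_\infty$ norm, and ``$\eps$-far'' means at distance more than $\eps$. Distances between laws are in total variation. We take $1/\eps$ to be an integer. A learner of size $S$ is a randomized circuit of size $S$ that reads the training sample and a test point. A randomized predictor uses fresh coins at each evaluation.

The Lipschitz condition on a criterion is that, for every coupling of $L$ and $L'$,
\[
|F(L)-F(L')|\le\E\min\{1,\ |a-a'|+|b-b'|+|y-y'|\}.
\]
In particular, $F$ is $1$-Lipschitz in total variation. Rounding actions to an $\eps$-net of $A$ changes violations and values by at most $\eps$. So in proofs at accuracy $\eps$ we assume $|A|\le3/\eps$.

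\begin{lemma}\label{lem:game}\leavevmode
\begin{enumerate}[(a)]
\item If every point of $H$ is within $\delta$ of $H'$, then $\val_F(H)\le\val_F(H')+\delta$.
\item The value $\val_F(\square)$ is unchanged if $w$ must be a point mass.
\item If $k\ge3\eps^{-2}$, there are multiples $z_1,\dots,z_k\in[-1,1]$ of $\eps$ whose empirical law $w$ has the following property. For every $\nu$, some $H$-valued $\phi$ has $F(L(w,\nu,\phi))\ge\val_F(H)-O(\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Moving each $\phi(z)$ by at most $\delta$ moves the law by at most $\delta$.

(b) Let $w$ have mean $\mu$, and let $\nu$ be constant. Then $a$ is independent of $(b,y)$. Every law of $(b,y)$ with $\E y=\mu$ also arises from the point mass at $\mu$ and a point of $\square$. So $w$ is no better for Nature than that point mass.

(c) Take $w^*$ within $\eps$ of optimal, and let $[z]$ be $z$ rounded to a multiple of $\eps$. Given $\nu$, let $\phi^*$ be an $\eps$-optimal reply to $z\mapsto\nu([z])$. Drawing $y$ with mean $[z]$ moves the law by at most $\eps$. The result is $L(w',\nu,\phi)$, where $w'$ is the law of $[z]$ and $\phi=\E[\phi^*(z)\mid[z]]$. This $\phi$ lies in $H$ by convexity. Finally, round the weights of $w'$ to multiples of $1/k$, at cost at most $3/(\eps k)$.
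\end{proof}

By the proof of (b), a trivial criterion is met by estimating $\E y$ and ignoring $x$. The next lemma says that lifted groups can stand in for mixtures of groups.

\begin{lemma}[Rounding]\label{lem:round}
Fix a distribution of $(i,x_1,\dots,x_k,y)$ with $i$ uniform on $[k]$, and a predictor $p$. For each $i$, let $g_i$ be a convex combination of functions $c(x_j)$ with $c\in\C$ and $j\in[k]$. Draw $b\in\{\pm1\}$ with mean $g_i(x_1,\dots,x_k)$. Then for some $\hat c\in\C^{[k]}$, the laws of $(p,\hat c,y)$ and $(p,b,y)$ are within $2|A|/\sqrt k$. For $k=100\eps^{-4}$ this is at most $\eps$.
\end{lemma}
\begin{proof}
Choose $(c_i,j_i)$ independently for each $i$, according to the weights of $g_i$. Each of the $4|A|$ probabilities in $\law(p,\hat c,y)$ is an average of $k$ independent terms in $[0,1]$. Its mean is the corresponding probability in $\law(p,b,y)$, and its standard deviation is at most $1/\sqrt k$. So the expected distance is at most $2|A|/\sqrt k$.
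\end{proof}

In particular, suppose $\val_F(\Delta)>0$. Take the scores of Lemma~\ref{lem:game}(c) for $\Delta$, and let $y$ have mean $z_i$ given all the features. Any predictor defines a strategy $\nu$, and a reply $\phi$ on the diagonal corresponds to constant functions $g_i$. So every predictor has violation at least $\val_F(\Delta)-O(\eps)$ on $\C^{[k]}$.

\section{Upper Bounds}\label{sec:upper}

\subsection{Boosting to a Region}

\begin{lemma}\label{lem:boost}
Suppose a weak learner of size $S$ for $\C$ $\gamma$-detects the points $\eps$-far from a region $H$. Then a circuit of size $\poly(S,1/\gamma,1/\eps)$ learns a score $q:\X\to\eps\mathbb Z\cap[-1,1]$ with the following property, with probability at least $0.9$. For every $c\in\C$ there is an $H$-valued $\phi$ such that $\law(q(x),c(x),y)$ is within $O(\eps)$ of the law of $(z,b,y)$ in the game with $w=\law(q(x))$ and reply $\phi$.
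\end{lemma}
\begin{proof}
Let $\lambda$ be a small constant times $\eps^2\gamma$. We maintain a partition of $\X$ into at most $3/\lambda$ cells, starting with one cell. For a cell $U$, let $\mu_U=\E[y\mid U]$, and let $P_U,Q_U$ be the laws of $x$ given $U$ and $y=+1,-1$. Call $U$ \emph{active} if $\Pr[U]\ge\eps\lambda$ and $|\mu_U|\le1-\eps$. For active cells we can sample $P_U$ and $Q_U$ by rejection. Repeat the following.
\begin{enumerate}
\item On each active cell, run the weak learner many times and test its outputs on fresh samples. \emph{Mark} the cell if some output $h_U$ has estimated gap at least $3\gamma/4$.
\item Stop if the marked cells have total mass at most $\eps$.
\item Split each marked cell by $h_U$. Estimate the label mean of every cell, round it to a multiple of $\lambda$, and merge cells with equal rounded estimates.
\end{enumerate}
Testing the thresholds with estimates changes them only by constant factors. With polynomially many samples and runs, the following holds throughout with probability $0.9$. Every marked cell has $\gap(h_U)\ge\gamma/2$, and in every unmarked active cell all profiles are within $\eps$ of $H$.

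Consider the potential $\sum_U\Pr[U]\mu_U^2\in[0,1]$. Splitting $U$ raises it by at least $\Pr[U]\,\mathrm{Cov}(y,h_U\mid U)^2$, and
\[
|\mathrm{Cov}(y,h_U\mid U)|=\tfrac12(1-\mu_U^2)\,\gap(h_U)=\Omega(\eps\gamma).
\]
So the splits gain $\Omega(\eps^3\gamma^2)$. Merging loses at most the mean squared difference between the cell means and their rounded estimates. We make this difference at most $\lambda$ on cells of mass at least $\lambda^3$, and the other cells have total mass $O(\lambda^2)$. The loss is thus $O(\lambda^2)$, and the process stops within $O(\eps^{-3}\gamma^{-2})$ rounds. The partition is computed by a branching program of polynomial size over the hypotheses $h_U$.

On each final cell, let $q$ be an estimate of $\mu_U$ rounded to a multiple of $\eps$. Fix $c$. Marked cells and cells of mass below $\eps\lambda$ have total mass $O(\eps)$; assign them the point $(0,0)$. To an unmarked active cell, assign a point of $H$ within $\eps$ of the profile of $c$. In any remaining cell, one label has probability $1-O(\eps)$; assign it $(u,u)$ with $u=\E[c\mid U]$. In the last two cases, the law of $(c,y)$ on the cell is within $O(\eps)$ of the law given by the score $q$ and the assigned point. Let $\phi(z)$ be the mass-weighted average of the points assigned to cells with $q=z$. It lies in $H$ by convexity.
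\end{proof}

\begin{lemma}[Lifting]\label{lem:lift}
Under the hypothesis of Lemma~\ref{lem:boost}, $\C^{[k]}$ has a weak learner of size $\poly(S,k,1/\eps)$ that $\poly(\gamma\eps/k)$-detects the points $3\eps$-far from $H$.
\end{lemma}
\begin{proof}
Let the lifted group $c_i(x_{j_i})$ have a profile $3\eps$-far from $H$. Let $P_i,Q_i$ be the probabilities of the index $i$, and let $\beta=\eps\gamma/(4k)$. If some $|P_i-Q_i|>\beta$, the $\pm1$ indicator of that index has gap at least $2\beta$.

Otherwise, let $I=\{i:P_i\ge\eps/k\}$. For $i\in I$, let $\pi_i$ be the profile of $c_i$ under the two laws of $x_{j_i}$ given $i$. The lifted profile is within $2\eps$ of $\sum_{i\in I}P_i\pi_i$. Since $H$ is convex and contains the origin, some $\pi_i$ is $\eps$-far from $H$. Run the given weak learner on these two conditional laws, by rejection sampling. Output $h(x_{j_i})$ on index $i$ and $+1$ elsewhere. If $\gap(h)\ge\gamma$, this hypothesis has gap at least $P_i\gamma-2\beta\ge\eps\gamma/(2k)$.

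The new weak learner guesses the case, $i$ and $j_i$ at random.
\end{proof}

\subsection{Achieving Every Criterion}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $H=\Blind_\C(S,\eps)$. Every point outside $H$ lies in a visible box. Running the weak learner of a random visible box therefore $\Omega(\eps^2/S)$-detects all such points. Apply Lemmas~\ref{lem:lift} and~\ref{lem:boost} to get a score $q$, which does not depend on $F$.

Estimate $\law(q)$ to within $O(\eps)$ by a law $w$ whose weights are multiples of $\eps^2$. There are $2^{\tilde O(1/\eps)}$ such laws. For each one, the table stores a strategy $\nu$ with $\sup_\phi F(L(w,\nu,\phi))\le\val_F(H)+O(\eps)$. Predict $a\sim\nu(q)$. For every lifted group, the law of action, group and label is within $O(\eps)$ of some $L(w,\nu,\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
An agnostic learner for $\C$ gives one for $\C^{[k]}$: run it on block $j$ of the examples with index $i$, and keep the best $j$ for each $i$. Now use Lemma~\ref{lem:boost} for $\C^{[k]}$ with $H=\Delta$. Its proof calls the weak learner only on pairs $(P_U,Q_U)$ where $\pi_\pm=\Pr[U,\,y=\pm1]$ are at least some $\zeta=\poly(\eps\gamma)$.

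Give each example a new label with mean $\zeta y/\pi_y$ on $U$ and mean $0$ elsewhere. This keeps the feature distribution. Any $h$ has correlation $\zeta(\E_{P_U}h-\E_{Q_U}h)$ with the new label. If some profile is $\eps$-far from $\Delta$, then some group has correlation above $2\eps\zeta$. So the agnostic learner at accuracy $\eps\zeta/8$ returns a hypothesis with gap at least $\eps$, even when $\pi_\pm$ are replaced by accurate estimates. We may thus take $\gamma=\Omega(\eps)$ and post-process as above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:below}(a)]
Let $H_\kappa=\{(u,v)\in\square:|u-v|\le2-2/\kappa\}$. On the balanced labeled mixture of $P$ and $Q$, the better of $\pm h$ has error $1/2-\gap(h)/4$. If some profile is $\eps$-far from $H_\kappa$, then $\opt\le1/(2\kappa)-\eps/2$. The given learner at accuracy $\eps/4$ then finds a hypothesis with gap at least $\eps$. So Lemma~\ref{lem:boost} applies with $H_\kappa$.

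In the game on $H_\kappa$, fix a score $z$. The laws of $b$ given $y=+1$ and $y=-1$ have a common part of mass at least $1/\kappa$. On this part $b$ is independent of $y$, and $y$ still has mean $z$. Since $\ell\ge0$,
\begin{equation}\label{eq:overlap}
\E[\ell(y,g(b))\mid z]\ \ge\ \frac1\kappa\,\inf_t\E[\ell(y,t)\mid z].
\end{equation}
Average over $z$, and transfer both sides to $(q,c,y)$ at cost $O(\eps)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Distribution-Free Learners}

An invisible box defeats each weak learner on some instance. We first find one prior on instances that defeats them all.

\begin{lemma}\label{lem:minimax}
For all $s\ge d$ and $\tau\in(0,1)$ there is $S'=\poly(s/\tau)$ with the following property. If a box $B$ is not $S'$-visible, there is a finitely supported prior on triples $(P,Q,c)$, with $c\in\C$ and profile in $B$, under which every weak learner of size $s$ has $\E[\gap(h)^2]\le\tau$.
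\end{lemma}
\begin{proof}
Such triples exist, since otherwise $B$ is vacuously visible. Suppose there is no such prior. There are finitely many deterministic weak learners of size $s$. By the minimax theorem, some mixture of them has $\E[\gap(h)^2]\ge\tau$ on every triple. Now
\[
\gap(h)^2=\E\bigl[(h(x_1)-h(x_2))(h(x_3)-h(x_4))\bigr],\qquad x_1,x_3\sim P,\quad x_2,x_4\sim Q.
\]
For each circuit, the product is a bounded function of the training sample and the four points, which together have $O(s^2)$ bits. By Hoeffding's inequality and a union bound, some $O(s^2/\tau^2)$ circuits reproduce the mixture's mean of this product to within $\tau/2$ on every input. A uniform choice among them has $\E[\gap(h)^2]\ge\tau/2$ on every triple. As $\gap(h)\le2$, this weak learner $(\tau/16)$-detects $B$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\tau=(\eps^3/(90k))^2$, and let $s=\poly(S/\eps)$ bound the size of the weak learners built below. Take $S'$ from Lemma~\ref{lem:minimax} and set $H=\Blind_\C(S',\eps)$. Take $z_1,\dots,z_k$ and $w$ from Lemma~\ref{lem:game}(c).

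\paragraph{The instance.}
There are at most $4\eps^{-2}$ invisible boxes. There is at least one, since a box containing $(1,1)$ cannot be detected when $P=Q$. Assign each block $j\in[k]$ to an invisible box, so that each such box $B$ receives a set $J_B$ of at least $\eps^{-2}$ blocks. Independently for each $j$, draw $(P_j,Q_j,c_j)$ from the prior of its box.

An example is generated as follows. Draw $i$ uniformly, and $y$ with mean $z_i$. Then draw the $x_j$ independently, from $P_j$ if $y=1$ and from $Q_j$ if $y=-1$. Train the learner on such examples to get $p$.

\paragraph{The predictor learns only the score.}
Let $\rho_j$ be the law of $(z_i,p(i,x_1,\dots,x_k))$ when $i$ is uniform, $x_l\sim P_l$ for $l\le j$, and $x_l\sim Q_l$ for $l>j$. Fix $j\ge1$ and a pair $(z,a)$, and consider this weak learner for block $j$. It builds a training set, using its own samples in block $j$ and simulating the other blocks, and trains $p$. It then draws $i$ and the other blocks as in $\rho_j$, and fixes the evaluation coins. It outputs the function of $x_j$ that is $+1$ when $(z_i,p)=(z,a)$ and $-1$ otherwise.

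Everything simulated is independent of the triple in block $j$, and can be hard-wired. So this procedure is a mixture of weak learners of size $s$. Given all the triples and $p$, its signed gap has mean $2(\rho_j(z,a)-\rho_{j-1}(z,a))$. Jensen's inequality and Lemma~\ref{lem:minimax} give
\[
\E\,|\rho_j(z,a)-\rho_{j-1}(z,a)|\le\sqrt\tau.
\]
There are at most $9\eps^{-2}$ pairs $(z,a)$. Summing over them and over $j$, the expected distance between $\rho_0$ and $\rho_k$ is at most $\eps/10$. We may therefore fix the triples and a predictor $p$ such that $p$ has violation at most $\eta$ and $\rho_0,\rho_k$ are within $\eps$.

Let $\nu(z)$ be the law of the action given $z$ under $\rho_k$. On a fresh example, the law of the action given $(z_i,y)$ is the conditional law under $\rho_k$ if $y=1$, and under $\rho_0$ if $y=-1$. Hence $\law(z_i,p,y)$ is within $\eps$ of the law of $(z,a,y)$ in the game.

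\paragraph{Every reply is a group.}
Choose $\phi$ with $F(L(w,\nu,\phi))\ge\val_F(H)-O(\eps)$. Write $\phi(z)$ as a convex combination of $\pm(1,1)$ and one point from each invisible box $B$. Let $g_z$ be the same combination of the constants $\pm1$ and the averages
\[
\frac1{|J_B|}\sum_{j\in J_B}c_j(x_j).
\]
Given $(i,y)$, each average has standard deviation at most $\eps$. Its mean is within $\eps$ of the corresponding coordinate of the chosen point of $B$. Thus $\E|g_{z_i}-\phi_y(z_i)|\le2\eps$.

If $b$ has mean $g_{z_i}$, it follows that $\law(p,b,y)$ is within $O(\eps)$ of $L(w,\nu,\phi)$. By Lemma~\ref{lem:round}, so is $\law(p,\hat c,y)$ for some $\hat c\in\C^{[k]}$. Therefore $\eta\ge\val_F(H)-O(\eps)$.
\end{proof}

\subsection{A Fixed Feature Distribution}

\begin{fact}[Kothari and Livni \cite{KL}]\label{fact:KL}
Suppose a test receives $m$ examples with feature distribution $\D_\X$. It accepts with probability at least $2/3$ if $\E[c(x)y]\ge\alpha$ for some $c\in\C$. It rejects with probability at least $2/3$ if $y$ is uniform and independent of $x$. Then $\C$ is agnostically learnable on $\D_\X$ to excess error $2\alpha$, with $\poly(m/\alpha)$ examples and calls to the test and polynomial overhead in time.
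\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Lemma~\ref{lem:game}(a) gives $\sigma\le\delta$. Let $\eps$ be a small constant times $\sigma$, and let $k=100\eps^{-4}$. Take $z_1,\dots,z_k$ and $w$ from Lemma~\ref{lem:game}(c) for $R_\delta$. For a predictor $p$ on the lifted domain, define
\[
I_j(p)=\sum_{a\in A}\E\Bigl[\bigl(\Pr[p=a\mid i,x_j]-\Pr[p=a\mid i]\bigr)^2\Bigr].
\]
The blocks are independent, so for each $a$ the differences are orthogonal projections of $\mathbf 1[p=a]$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_jI_j(p)\le1$. We can also estimate $I_j(p)$ by sampling. It is the probability that two evaluations sharing $(i,x_j)$ agree, minus the probability that two evaluations sharing only $i$ agree.

The test has three steps.
\begin{enumerate}
\item Estimate $\E y$ to within $\eps/4$. Accept if the estimate exceeds $\eps/2$ in absolute value.
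\item Choose $j\in[k]$ uniformly. Convert each example $(x,y)$ as follows. Draw $i$ uniformly, set $x_j=x$, and fill the other blocks with fresh unlabeled points. Let the new label $y'$ be $y$ with probability $1-|z_i|$ and $\sign(z_i)$ otherwise.
\item Train the learner to get $p$. Estimate $I_j(p)$ to within $\eps^3/4$, and accept if and only if the estimate is at least $\eps^3/2$.
\end{enumerate}

If $y$ is uniform and independent of $x$, the training set is independent of $j$. Then $\E I_j(p)\le1/k$. By Markov's inequality, the test accepts with probability at most $0.1$.

Now let $\alpha=\E[c(x)y]\ge5\delta$. By the first step, we may assume $|\E y|\le\eps$. We claim that every $p$ with violation at most $\sigma/2$ has $I_j(p)>\eps^3$. The test then accepts with probability at least $0.6$, and constant repetition and Fact~\ref{fact:KL} finish the proof.

Suppose $I_j(p)\le\eps^3$. Redraw the action from its law given $i$ alone. By Cauchy--Schwarz, this moves $\law(i,x_j,p,y')$ by at most $\frac12\sqrt{|A|\eps^3}\le\eps$. After the change, the action is independent of $(x_j,y')$ given the score. Call its conditional law $\nu(z)$, and choose an $R_\delta$-valued $\phi$ with $F(L(w,\nu,\phi))\ge\sigma-O(\eps)$.

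Fix $z$, and write $\phi(z)=(s+t,s-t)$ with $|s|+|t|/\delta\le1$. Given $z$, the game has
\[
\E y=z,\qquad\E b=s+tz,\qquad\E[by]=z\E b+t(1-z^2).
\]
In our instance, let $b$ have mean $\theta_0+\theta_1c(x_j)$, where
\[
\theta_1=t(1+|z|)/\alpha,\qquad\theta_0=s+tz-\theta_1\E c.
\]
Then $|\theta_0|+|\theta_1|\le|s|+5|t|/\alpha\le1$, so this mean is a convex combination of $\pm1$ and $\pm c(x_j)$. Given the score $z$, we have $\E[y'\mid x,y]=z+(1-|z|)y$. Therefore
\[
\E y'=z+(1-|z|)\E y,\qquad\E b=s+tz,\qquad\E[by']=z\E b+t(1-z^2)+(1-|z|)\theta_0\E y.
\]
These three moments determine the law of $(b,y')$, and each is within $\eps$ of its value in the game. So $\law(p,b,y')$ is within $O(\eps)$ of $L(w,\nu,\phi)$. By Lemma~\ref{lem:round}, $p$ has violation at least $\sigma-O(\eps)>\sigma/2$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zeroone}]
Fix a point mass $w$ and a strategy $\nu$. Let $M$ be the supremum of $F(L(w,\nu,\phi))$ over $\phi\in R_\delta$. Take any $\phi\in\square$ and any $g$ in the family defining $F$. The expectation of $g$ under $L(w,\nu,t\phi)$ is a polynomial in $t$ of degree at most $r$. It is bounded by $M$ for $|t|\le\delta$, because $\delta\cdot\square\subseteq R_\delta$. By the extremal property of Chebyshev polynomials, its absolute value at $t=1$ is at most $(2/\delta)^rM$.

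Take the supremum over $g$ and $\phi$, the infimum over $\nu$, and the supremum over point masses. Lemma~\ref{lem:game}(b) gives the inequality, and Theorem~\ref{thm:fixed}(a,b) gives the equivalence.
\end{proof}

For example, multiaccuracy on $1\%$ of the inputs tolerates $\Delta$: speak with probability $0.01$, and then answer with mean $z$. It is nontrivial, since at score $0$ with $b=y$ its value is $\max\{|\E a^2-0.01|,\E a^2\}\ge0.005$.

\section{Realizing Every Region}\label{sec:realize}

\subsection{The Construction}

We use a keyed statistic that looks Gaussian on every large set of points, unless that set gives away the key. The lemma is unconditional, and its proof is in Appendix~\ref{app:audit}. Call a law on $\R$ \emph{$\eps$-Gaussian} if its distribution function is everywhere within $\eps$ of the standard normal distribution function $\Phi$.

\begin{lemma}\label{lem:audit}
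For every $\eps>0$ there are integers $g,d_0$ such that the following exist for all $d\ge d_0$.
\begin{itemize}
\item Functions $s_\omega:\{0,1\}^d\to\R$ for keys $\omega\in\{0,1\}^d$. They take values in a fixed set of size at most $d^g$, and $(\omega,x)\mapsto s_\omega(x)$ has a circuit of size $d^g$.
\item An integer $m$ with $100\eps^{-2}\le m\le d^g$, and a \emph{decoder} circuit of size $d^g$. Given \emph{any} $m$ distinct points, the decoder outputs a list containing every key $\omega$ for which the empirical law of $s_\omega$ on those points is not $\eps$-Gaussian.
\end{itemize}
\end{lemma}

One-way functions give pseudorandom functions $f_\omega:\{0,1\}^d\to\{\pm1\}$ with keys $\omega\in\{0,1\}^d$ \cite{GGM,HILL}. That is, for every $e$ and all $d\ge d_1(e)$, no oracle circuit of size $d^e$ distinguishes $f_\omega$ from a random function with advantage $d^{-e}$. We enlarge $d_1(e)$ so that also $2^{-d}\le d^{-e}$.

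Write $g(t),d_0(t)$ for the constants of Lemma~\ref{lem:audit} at $\eps=1/t$. Given a large $n$, let $t\le n$ be the largest integer such that
\[
d=\lfloor n^{1/g(t)}\rfloor\ \ge\ \max\{2,\ d_0(t),\ d_1(2t\,g(t))\}.
\]
Use this $d$, and set $\eps=1/t$ in the next two lemmas. Then $\eps\to0$ as $n\to\infty$. The circuits of Lemma~\ref{lem:audit} have size at most $n$. Since $d^{2g(t)}\ge n$, circuits of size $n^t$ have advantage at most $n^{-t}$ against $f_\omega$, and $2^{-d}\le n^{-t}$.

Let $\xi_\omega=2\Phi(s_\omega)-1$. For each key $\omega$ and each $(u,v)\in H$ with $v\le u$, define
\[
c_{\omega,u,v}(x)=\begin{cases}+1&\text{if }\xi_\omega(x)\le v,\\ f_\omega(x)&\text{if }v<\xi_\omega(x)\le u,\\ -1&\text{if }\xi_\omega(x)>u.\end{cases}
\]
The class $\C_n$ consists of these functions, their negations and the constants. Each key gives $O(n^2)$ distinct functions, specified by two thresholds on $s_\omega$. Each has a circuit of size $\poly(n)$. Under any distribution on which $s_\omega$ is $\eps'$-Gaussian,
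\begin{equation}\label{eq:range}
v-2\eps'\ \le\ \E c_{\omega,u,v}\ \le\ u+2\eps'.
\end{equation}
The mean is within $2\eps'$ of $u$ if $f_\omega=+1$ on the support, and within $2\eps'$ of $v$ if $f_\omega=-1$ there.

\subsection{The Blind Region of the Construction}

\begin{lemma}\label{lem:easy}
$\C_n$ has a weak learner of size $\poly(n)$ that $(1/\poly(n))$-detects the points $5\eps$-far from $H$.
\end{lemma}
\begin{proof}
By symmetry, suppose $c=c_{\omega,u,v}$ has such a profile. Draw $\poly(n)$ samples from $P$ and $Q$. With probability at least $1/2$, the set $Z$ of sampled points contains every point of mass at least $\eps/(10m^2)$ under either law. If some $x\in Z$ has $|P(x)-Q(x)|>\eps/|Z|$, its indicator has gap $1/\poly(n)$.

Otherwise $\sum_{x\in Z}|P(x)-Q(x)|\le\eps$. Let $\theta$ be the mass of $P$ outside $Z$. Let $(u',v')$ be the profile of $c$ under the two laws conditioned on the complement of $Z$, with an undefined coordinate set to $0$. The original profile is within $2\eps$ of a point $(1-\theta)(r,r)+\theta(u',v')$ with $|r|\le1$. By convexity,
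\[
\theta\cdot\mathrm{dist}\bigl((u',v'),H\bigr)>3\eps.
\]
Both factors are at most $1$, so both exceed $3\eps$. In particular, both conditional laws can be sampled by rejection, and their atoms have mass at most $1/(20m^2)$.

The four corners of $[v,u]^2$ lie in $H$, so $[v,u]^2\subseteq H$. Hence one of $u',v'$ lies outside $[v-3\eps,u+3\eps]$. Draw $m$ points from the corresponding conditional law. With probability at least $0.9$, they are distinct and the empirical mean of $c$ is accurate to $\eps$. By \eqref{eq:range}, the empirical law of $s_\omega$ is then not $\eps$-Gaussian, and the decoder lists $\omega$. A random listed key and two random thresholds give $c$ itself with probability $1/\poly(n)$. Since $\Delta\subseteq H$, we have $\gap(c)>10\eps\ge10/n$.

The weak learner makes all the choices in this argument at random.
\end{proof}

\begin{lemma}\label{lem:hard}
Fix $\eps_0>0$ and a polynomial $S(n)$. For all large $n$, every point of $H$ is within $4\eps$ of $\Blind_{\C_n}(S,\eps_0)$.
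\end{lemma}
\begin{proof}
Let $P_\omega,Q_\omega$ be uniform on $f_\omega^{-1}(+1),f_\omega^{-1}(-1)$. Call $\omega$ \emph{typical} if both preimages have density at least $1/3$ and $s_\omega$ is $2\eps$-Gaussian under both laws.

We claim that a $1-o(1)$ fraction of keys is typical. The density condition follows from pseudorandomness. When it holds, an oracle for $f_\omega$ lets us sample both laws. Consider the distinguisher that runs the decoder on $m$ samples from each law. It accepts if some listed key agrees with the oracle on $2d$ fixed points. If $s_\omega$ is not $2\eps$-Gaussian under one of the laws, then with probability at least $1/2$ that sample is distinct and not $\eps$-Gaussian, and the distinguisher accepts. A random function agrees with some key on those points with probability at most $2^{-d}$. The claim follows.

Take $(u,v)\in H$, with $v\le u$ by symmetry. For typical $\omega$, the profile of $c_{\omega,u,v}$ under $(P_\omega,Q_\omega)$ is within $4\eps$ of $(u,v)$. Suppose every box within $4\eps$ of $(u,v)$ is $S$-visible. Run the weak learner of a random such box on samples made with the oracle. Accept if its output has empirical gap at least $1/(2S)$ on $O(nS^2)$ fresh samples.

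With the oracle $f_\omega$, this accepts with probability $\Omega(\eps_0^2/S)$. With a random function, all the samples are independent uniform strings, up to distance $\poly(n)2^{-d}$. It then accepts with probability $n^{-\omega(1)}$. This contradicts pseudorandomness, so one of these boxes is invisible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Fix $\eps_0>0$ and $k$. For large $n$, Lemma~\ref{lem:easy} detects the points $\eps_0$-far from $H$. Lemmas~\ref{lem:lift} and~\ref{lem:boost} and the post-processing of Section~\ref{sec:upper} give polynomial-size learners with error $\val_F(H)+O(\eps_0)$.

Conversely, suppose polynomial-size learners have error $\eta$ on every fixed lift. Theorem~\ref{thm:main}(b) gives a polynomial $S'$ with $\val_F(\Blind_{\C_n}(S',\eps_0))\le\eta+O(\eps_0)$. By Lemmas~\ref{lem:hard} and~\ref{lem:game}(a), $\val_F(H)\le\eta+O(\eps_0)+o(1)$. Let $n\to\infty$ and then $\eps_0\to0$.
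\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(c)]
Use the construction with $H=R_\delta$, so that $\err_F(\C)\le0$. Let $x$ be uniform and $y=f_\omega(x)$. For typical $\omega$, the group $c_{\omega,\delta,-\delta}$ has correlation $\delta-o(1)$ with $y$. An efficient agnostic learner would therefore predict $f_\omega$ on fresh points with constant advantage, contradicting pseudorandomness.
\end{proof}

\subsection{The Order Among Criteria}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Suppose every region tolerated by $F$ is tolerated by $G$. Regions form a compact space in the Hausdorff metric, by Blaschke's selection theorem. Values are continuous by Lemma~\ref{lem:game}(a). So for every $\delta>0$ there is $\eta>0$ such that $\val_F(H)\le\eta$ implies $\val_G(H)\le\delta$.

If $\err_F(\C)\le0$, then Theorem~\ref{thm:main}(b) at a small enough constant $\eps$ gives blind regions, at polynomial size, with $\val_F\le\eta$. Theorem~\ref{thm:main}(a) then gives $\err_G(\C)\le\delta+O(\eps)$. Both $\delta$ and $\eps$ can be arbitrarily small.

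For the converse, apply Theorem~\ref{thm:realize} to a region that $F$ tolerates and $G$ does not.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:below}(b,c)]
First, $\kappa$-approximate learning tolerates $H$ if and only if $H\subseteq H_\kappa$. One direction is \eqref{eq:overlap}. For the other, at score $0$ every action errs with probability $1/2$, while $b$ errs with probability $1/2-(u-v)/4$.

(b) Let $\sigma=\val_F(\square)$, which lies in $(0,1]$. Suppose $H$ has a point with $u-v>2-\sigma$. By symmetry and convexity, all of $\square$ is at distance less than $\sigma$ from $H$, so $\val_F(H)>0$. Hence every region tolerated by $F$ lies in $H_{2/\sigma}$. Apply Corollary~\ref{cor:order}.

(c) The sequence realizing $H_\kappa$ admits the factor $\kappa$. A learner for it with factor $\kappa'<\kappa$ would detect the points far from $H_{\kappa'}$, as in part (a). This contradicts Lemma~\ref{lem:hard}.

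For imitation, let $H\ne\Delta$ be the region on which the two laws of $b$, given $y=+1$ and $y=-1$, are pointwise within a factor $\Lambda$. Let $a$ have mean $z$. Given $z$,
\[
\tilde\pi_{st}=\Pr[y=t]\Pr[b=s],\qquad\pi_{st}=\Pr[y=t]\Pr[b=s\mid y=t].
\]
These are within a factor $\Lambda$, and remain so after averaging over $z$. So the criterion tolerates $H$, which agnostic learning does not. Finally, at score $0$ with $b=y$, we have $\pi_{1,-1}=\pi_{-1,1}=0$ and $\tilde\pi_{1,-1}+\tilde\pi_{-1,1}=1/2$. So the criterion is nontrivial.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{dice} M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran, M.~Thiessen. Of dice and games: A theory of generalized boosting. arXiv:2412.08012.
\bibitem{geometry} M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran, M.~Thiessen. Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696.
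\bibitem{CGKR} S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold. How global calibration strengthens multiaccuracy. arXiv:2504.15206.
\bibitem{imitating} S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, P.~Tankala. Agnostic learning by imitating. arXiv:2611.05346.
\bibitem{separations} S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, P.~Tankala. Multigroup fairness and omniprediction: Separations and equivalences. arXiv:2610.07374.
\bibitem{DRS} J.~Dong, A.~Roth, W.~Su. Gaussian differential privacy. \emph{J.\ Royal Statistical Society B}, 2022.
\bibitem{OI} C.~Dwork, M.~Kim, O.~Reingold, G.~Rothblum, G.~Yona. Outcome indistinguishability. STOC 2021.
\bibitem{Feldman} V.~Feldman. Distribution-specific agnostic boosting. ICS 2010.
\bibitem{Gavinsky} D.~Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. \emph{JMLR}, 2003.
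\bibitem{GGM} O.~Goldreich, S.~Goldwasser, S.~Micali. How to construct random functions. \emph{J.\ ACM}, 1986.
\bibitem{omni} P.~Gopalan, A.~Kalai, O.~Reingold, V.~Sharan, U.~Wieder. Omnipredictors. ITCS 2022.
\bibitem{HPS} M.~Hardt, E.~Price, N.~Srebro. Equality of opportunity in supervised learning. NeurIPS 2016.
\bibitem{HILL} J.~H\aa stad, R.~Impagliazzo, L.~Levin, M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J.\ Computing}, 1999.
\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.
\bibitem{HLRY} L.~Hu, I.~Livni-Navon, O.~Reingold, C.~Yang. Omnipredictors for constrained optimization. ICML 2023.
\bibitem{Imp} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.
\bibitem{KMV} A.~Kalai, Y.~Mansour, E.~Verbin. On agnostic boosting and parity learning. STOC 2008.
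\bibitem{KL} P.~Kothari, R.~Livni. Agnostic learning by refuting. ITCS 2018. arXiv:1709.03871.
\bibitem{MM} Y.~Mansour, D.~McAllester. Boosting using branching programs. \emph{JCSS}, 2002.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{STV} M.~Sudan, L.~Trevisan, S.~Vadhan. Pseudorandom generators without the XOR lemma. \emph{JCSS}, 2001.
\bibitem{Vadhan} S.~Vadhan. On learning vs.\ refutation. COLT 2017.
\end{thebibliography}

\appendix
\section{Deferred Proof From Section~\ref{sec:realize}}\label{app:audit}

We use two standard results.
\begin{itemize}
\item \textbf{(List decoding \cite{STV})} For all $d$ and $\rho>0$ there is a code $\mathrm{Enc}:\{0,1\}^d\to\{\pm1\}^N$ with $d\le N\le\poly(d/\rho)$. In time $\poly(N)$ one can encode, and one can list all $\omega$ with $\langle\mathrm{Enc}(\omega),r\rangle\ge\rho N$ for a given $r\in\{\pm1\}^N$.
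\item \textbf{(Hypercontractivity \cite{OD})} If $f:\{\pm1\}^N\to\R$ has degree at most $j$, then $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for all $q\ge2$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
For $r\in\{\pm1\}^N$ and $I\subseteq[N]$, write $r_I=\prod_{i\in I}r_i$. Let $M_j=\binom Nj$, and define
\[
\chi_j(r)=(r_I)_{|I|=j}\in\R^{M_j},\qquad K_j(r)=M_j^{-1/2}\sum_{|I|=j}r_I.
\]

\paragraph{Moments.}
The Gaussian is determined by its moments. So there are $J$ and $\beta'>0$, depending only on $\eps$, such that every law whose first $J$ moments are within $\beta'$ of the Gaussian ones is $\eps$-Gaussian.

The $K_j$ are orthonormal under the uniform distribution. For $l\le J$, the symmetric polynomial $K_1^l$ is a combination of $K_0,\dots,K_l$. Its squared coefficients sum to $\E K_1^{2l}\le(2J)^J$. Its constant coefficient tends to the $l$th Gaussian moment as $N\to\infty$. Hence there is $\beta=\beta(\eps)\in(0,1)$ such that, for large $N$ and any distribution of $r$,
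\begin{equation}\label{eq:moments}
|\E K_j(r)|\le\beta\ \text{ for all }1\le j\le J\quad\Longrightarrow\quad K_1(r)\text{ is $\eps$-Gaussian}.
\end{equation}

Set $\theta=2(2d)^{J/2}$, $B=2\theta+2$ and $\rho=\beta/(2B)$. These do not depend on $N$. Take the code that is list-decodable from correlation $\rho^2/4$. Its length is $N=\poly(d)$, and $N\ge2J$ for large $d$. Let $D=N^J$ and $m=D^2$.

\paragraph{A hash with small moments on every large set.}
Draw $\psi:\{0,1\}^d\to\{\pm1\}^N$ from a $D$-wise independent family, such as the polynomials of degree below $D$ over $\mathbb F_{2^N}$. For each $j\le J$, fix a $1/2$-net of the unit sphere of $\R^{M_j}$, of size at most $5^D$.

For $f$ in the net and uniform $r$, hypercontractivity with $q=2d$ gives $\Pr[|\langle f,\chi_j(r)\rangle|>\theta]\le2^{-2d}$. So the probability that $D$ distinct points $x$ have $|\langle f,\chi_j(\psi(x))\rangle|>\theta$ is at most $2^{dD}2^{-2dD}$. For large $d$ we have $J5^D2^{-dD}<1$. We can therefore fix $\psi$ so that every net vector has fewer than $D$ such points.

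Given any $m$ distinct points, let $T_j$ be the average of $\chi_j(\psi(x))$ over them. Every net vector has $\langle f,T_j\rangle\le\theta+D\sqrt{M_j}/m\le\theta+1$. Hence $\|T_j\|\le B$.

\paragraph{A biased key correlates with a known vector.}
Define $s_\omega(x)=\langle\mathrm{Enc}(\omega),\psi(x)\rangle/\sqrt N$, which takes at most $N+1$ values. Suppose its empirical law is not $\eps$-Gaussian, and write $e=\mathrm{Enc}(\omega)$. Apply \eqref{eq:moments} to the coordinatewise product of $e$ and $\psi(x)$. For some $1\le j\le J$,
\begin{equation}\label{eq:bias}
|\langle\chi_j(e),T_j\rangle|>\beta\sqrt{M_j}.
\end{equation}
For $|I|=j-1$, define $v_I\in\R^N$ by $v_I(i)=T_j(I\cup\{i\})$ for $i\notin I$, and $v_I(i)=0$ for $i\in I$. Then
\[
j\langle\chi_j(e),T_j\rangle=\sum_Ie_I\langle e,v_I\rangle,\qquad\sum_I\|v_I\|^2=j\|T_j\|^2\le jB^2.
\]
Suppose $|\langle e,v_I\rangle|\le\rho\sqrt N\|v_I\|$ for every $I$. By Cauchy--Schwarz and $NM_{j-1}\le2jM_j$,
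\[
|\langle\chi_j(e),T_j\rangle|\le\frac{\rho B}{j}\sqrt{jNM_{j-1}}\le\sqrt2\,\rho B\sqrt{M_j},
\]
which contradicts \eqref{eq:bias}. So some $v_I$ has a multiple $v$ with $\|v\|^2=N$ and $\langle e,v\rangle>\rho N$.

\paragraph{Decoding.}
Clip the entries of $v$ to $[-2/\rho,2/\rho]$. This moves $v$ by at most $\rho N/2$ in $\ell_1$. Scaling by $\rho/2$ then gives $v'\in[-1,1]^N$ with $\langle e,v'\rangle\ge\rho^2N/4$. The vector $v'$ is the average of the sign vectors $\sign(v'-\tau)$ over uniform $\tau\in[-1,1]$. Hence one of the at most $2(N+1)$ sign vectors obtained by thresholding $\pm v_I$ has correlation at least $\rho^2/4$ with $e$.

The decoder computes every $T_j$ and every $v_I$, and list-decodes all these sign vectors. Its list contains $\omega$. All sizes are polynomial in $N^J$, and so are at most $d^g$ for a constant $g=g(\eps)$.
\end{proof}

\end{document}
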